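\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\para}[1]{\vspace{2pt}\noindent\textbf{#1:} }
\newcommand{\bvn}{\textsc{BvN-sys}}
\newcommand{\rr}{\textsc{rr-sys}}
\newcommand{\comp}{\textsc{comp-sys}}
\newcommand{\isys}{\textsc{int-sys}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Relaying Across Round-Robin and Demand-Aware Slots Improves the Worst-Case Throughput of Large Reconfigurable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optical switch can rotate through a fixed set of matchings at negligible cost, or it can pay a delay $R_b$ for each matching that it fits to the demand. Griner and Avin showed that a composite of the two modes has a lower worst-case demand completion time (DCT) than either mode on a special family of matrices, $M(v,u)$. For $n$ nodes and $R_b=1/n$, their bound tends to $1.618$, against $2$ for each mode alone. They left general doubly stochastic matrices open.

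We first show that their composite system, which splits the matrix exactly between the modes, gains nothing in the general case: its DCT is exactly $2-2/n$ whenever $n\ge6$ and $R_b\ge16/(n-3)^2$. We then let the same switch interleave the modes and relay traffic, over at most two hops, in slots of either kind. For $R_b=\rho/n$, fixed $\rho>0$, and $n\to\infty$, this system strictly improves their bound on $M(v,u)$ for every $\rho$. Our bound is optimal for $\rho\ge1$ and equals $3/2$ at $\rho=1$. Over all doubly stochastic matrices, the limiting DCT is below $2$ for every $\rho$ and below $1.67$ at $\rho=1$. It is $2-2/\rho+O(\rho^{-2})$ for large $\rho$ and $1+\Theta(\sqrt\rho)$ for small $\rho$.
\end{abstract}

\section{Introduction}
Optical circuit switches let a datacenter change its topology while traffic is in flight, and two designs for using them have emerged. A round-robin system, \rr, cycles quickly through predetermined matchings and balances the load over two-hop paths \cite{rotor,sirius}. It pays for the second hop in bandwidth. A demand-aware system, \bvn, follows a Birkhoff--von Neumann (BvN) decomposition of the demand and sends everything directly \cite{eclipse}. It pays a delay $R_b$ for each matching.

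Griner and Avin \cite{GA} placed both designs in one model and compared them by their worst-case demand completion time (DCT), the reciprocal of the throughput. They proposed a composite system, \comp, that gives one part of the demand matrix to each design. Their main theorem concerns the family $\cF$ of matrices $M(v,u)$, whose rows mix $v$ equal flows with a uniform background. It states that
\begin{equation}\label{eq:GA}
\Delta(\comp,\cF)\le\frac{1+\sqrt{1+4R_b(n-1)}}{2}
\end{equation}
for $R_b<(2n-4)/n^2$. For larger delays their bound is $2-2/n$, the DCT of \rr. With $R_b=\rho/n$ and $n\to\infty$, these bounds tend to
\[
\gamma(\rho)=\min\Big\{\tfrac12\big(1+\sqrt{1+4\rho}\big),\,2\Big\}.
\]
They conjectured that composite systems have higher throughput than both pure designs. They also asked for the worst case of \comp\ over the set $\cM$ of all doubly stochastic matrices.

In this paper, we show that the outcome depends on how the two designs are combined. Besides \comp, we study the \emph{integrated} system, \isys. It has the same switch, the same delays, and the same two-hop limit, but it may interleave the two kinds of slots and relay traffic in both. As in the main theorem of \cite{GA}, round-robin reconfigurations are free. Our contributions are the following.

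\para{The exact DCT of \comp}
For $n\ge6$ and $R_b\ge16/(n-3)^2$, we give an explicit matrix on which every split needs time $2-2/n$ (Theorem~\ref{thm:comp}). In this range, which includes the parameters used in \cite{GA}, no choice of split extends the advantage in \eqref{eq:GA} to $\cM$.

\para{A better bound for $M(v,u)$}
For fixed $\rho>0$ and $n\to\infty$, the DCT of \isys\ on $\cF$ is at most $\varphi(\rho)+o(1)$, where
\begin{equation}\label{eq:phi}
\varphi(\rho)=\begin{cases}
1+\rho/(1+\rho), & \rho\le1,\\
1+\big(\sqrt{\rho^2+8\rho}-\rho\big)/4, & \rho\ge1.
\end{cases}
\end{equation}
This is strictly below $\gamma(\rho)$ for every $\rho$. It is optimal when $\rho\ge1$ or $1/\rho$ is an integer (Theorem~\ref{thm:family}).

\para{Supremacy on general matrices}
In the same limit, the DCT of \isys\ on $\cM$ is at most $\psi(\rho)+o(1)$, where
\begin{equation}\label{eq:psi}
\psi(\rho)=\min_{0<z<1}\Big\{1+z^2+\rho\,\frac{(1-z)^2}{z^2}\Big\}<2 .
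\end{equation}
The conjectured advantage therefore holds for \isys, for every fixed $\rho$ and all large $n$. We also find the advantage to first order for large $\rho$, and the order of the overhead for small $\rho$ (Theorem~\ref{thm:general}).

Section~\ref{sec:model} defines the model, and Section~\ref{sec:comp} treats \comp. Section~\ref{sec:int} presents our scheduling method. We apply it to $M(v,u)$ in Section~\ref{sec:family} and to general matrices in Section~\ref{sec:general}. Related work and a discussion follow in Sections~\ref{sec:related} and~\ref{sec:disc}. The longer proofs are in the appendices.

\section{Model and Problem Definition}\label{sec:model}
We use the single-switch model of \cite{GA}, with unit transmission rate.

\subsection{Preliminaries}
\para{Demand matrices}
The set $\cM$ consists of the $n\times n$ doubly stochastic matrices with zero diagonal. A matrix of type $M(v)$ is a member of $\cM$ with $v$ entries equal to $1/v$ in every row and column. The family $\cF$ consists of all matrices
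\[
M(v,u)=uM(n-1)+(1-u)M(v),
\]
for $1\le v\le n-1$ and $0\le u\le1$.

\para{Schedules}
A schedule is a sequence of slots. In each slot the switch holds a derangement, and each of its $n$ links can carry an amount equal to the slot's length. Traffic is divisible and takes one hop or two, with the second hop in a later slot than the first.

Slots come in two kinds. A \emph{round-robin cycle} consists of $n-1$ slots of a common length that together contain each link once. It has no reconfiguration delay, and different cycles may have different lengths. A \emph{demand-aware slot} holds any derangement for any length of time, and adds a delay $R_b$. The completion time is the sum of all slot lengths and delays.

\subsection{The Systems and Their DCT}
The system \rr\ uses only cycles. The system \bvn\ writes the demand exactly as $\sum_i\beta_iP_i$ and holds each permutation $P_i$ for time $\beta_i$.

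\begin{definition}[The composite system \cite{GA}]
\comp\ writes $M=M^{\mathrm{BvN}}+M^{\mathrm{rr}}$, where both terms are nonnegative multiples of doubly stochastic matrices. It serves the first with \bvn\ and then the second with \rr.
\end{definition}

\begin{definition}[The integrated system]
\isys\ may use any schedule made of round-robin cycles and demand-aware slots.
\end{definition}

Schedules of \isys\ obey the feasibility rules of \cite{GA}. The \emph{system DCT} $\Delta(\textsc{sys},\mathcal X)$ is the maximum, over $M\in\mathcal X$, of the best completion time that the system can achieve for $M$. Throughout, $\rho=nR_b$, and $o(1)$ refers to $n\to\infty$ with $\rho$ fixed.

We will use the following bound from \cite{GA}, which rests on Valiant routing \cite{valiant}.

\begin{observation}[Round-robin upper bound]\label{obs:vlb}
For $M\in\cM$, \rr\ serves any demand that is entrywise at most $\beta M$ in time $\beta(2-2/n)$.
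\end{observation}

Indeed, take two cycles with slots of length $\beta/n$. Send a $1/n$ share of each demand $(i,j)$ to each node $k$ in the first cycle, and from $k$ to $j$ in the second. A hop from a node to itself is skipped.

\subsection{Normalization and Accounting}
From Section~\ref{sec:int} on, we multiply all amounts by $n$. We put $x_{ij}=nM_{ij}$ and write $\av{\cdot}_j=\frac1n\sum_j(\cdot)$, so every row and column of $(x_{ij})$ has average $1$. A slot of \emph{size} $w$ lasts $w/n$ and carries $w$ on each link. A cycle of size $T$ gives capacity $T$ to every link and lasts less than $T$. A set of $\kappa n$ demand-aware slots causes a total delay of $\rho\kappa$.

In lower bounds we measure traffic and capacity as fractions of the total demand $n^2$. If a complete schedule has slot lengths summing to $1+\eta$ and has $\kappa n$ demand-aware slots, its completion time is $1+\eta+\rho\kappa$.

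\begin{observation}[Bandwidth accounting]\label{obs:acc}
In such a schedule, the relayed fraction of the demand is at most $\eta$. The capacity placed on links $(i,j)$ with $x_{ij}=0$ is at most $2\eta$.
\end{observation}
\begin{proof}
The total capacity is $1+\eta$. If a fraction $\iota$ is relayed, the traffic occupies $1+\iota$, so $\iota\le\eta$. Direct traffic occupies $1-\iota$ on links with positive demand. This leaves at most $\eta+\iota$ for the other links.
\end{proof}

\section{The System DCT of \comp}\label{sec:comp}
We look for a matrix that is as hard as a permutation for \rr, and whose support contains only permutations of very small weight.

\para{The bottleneck matrix}
Let $m=n/2$ if $n$ is even, and $m=(n-3)/2$ if $n$ is odd. Choose $b,b'\le m$ with $f=b+b'-m\ge1$. Divide the rows of an $m\times m$ matrix $N$ into $I_1,I_2$ with $|I_2|=b$, and its columns into $J_1,J_2$ with $|J_2|=b'$. The entries are constant on each block:
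\[
\begin{array}{c|cc}
 & J_1 & J_2\\ \hline
I_1 & 0 & 1/b'\\
I_2 & 1/b & f/(bb')
\end{array}
\]
All rows and columns of $N$ sum to one. We call the cells of $I_2\times J_2$ \emph{thin}. Blocks of this form are classical in the study of diagonals of doubly stochastic matrices; see \cite{MR,MM}.

Let $V_1,V_2$ be disjoint groups of $m$ nodes. In the matrix $M^*(b,b')\in\cM$, the demand from $V_1$ to $V_2$ is $N$, and so is the demand from $V_2$ to $V_1$. If $n$ is odd, the other three nodes are singleton groups and send unit demands around a triangle.

\begin{theorem}[The system DCT of \comp]\label{thm:comp}
If $n\ge6$ and $R_b\ge16/(n-3)^2$, then
\[
\Delta(\comp,\cM)=\Delta(\rr,\cM)=2-\frac2n .
\]
A worst-case matrix is $M^*=M^*(\lceil\frac{m+1}2\rceil,\lfloor\frac{m+1}2\rfloor)$. On this matrix, \bvn\ needs time at least $1+R_b(n-3)^2/16$.
\end{theorem}
\begin{proof}
Observation~\ref{obs:vlb} gives the upper bounds. For the lower bounds, note that $f=1$ and $bb'\ge m^2/4\ge(n-3)^2/16$. Consider any split of $M^*$, and let $\beta$ be the common row sum of $M^{\mathrm{BvN}}$.

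A permutation in the support of $N$ matches all of $I_1$ into $J_2$. This leaves one column of $J_2$, which must be matched through a thin cell. Every coefficient in a decomposition of $M^{\mathrm{BvN}}$ is therefore at most $1/(bb')$. So there are at least $\beta bb'$ terms, and this part takes time at least $\beta(1+R_bbb')\ge2\beta$. The case $\beta=1$ gives the claim about \bvn.

Each group sends all its demand to one other group of the same size, its \emph{successor}, and distinct groups have distinct successors. Give link $(i,j)$ length $0$ if $i$ and $j$ share a group, length $2$ if $j$ is in the successor of the group of $i$, and length $1$ otherwise. The links leaving any node have total length $n$.

A pair with positive demand has a direct link of length $2$, and each of its two-hop paths has length $0+2$, $2+0$, or $1+1$. Cycles of total duration $\tau$ give each link capacity $\tau/(n-1)$. To serve $M^{\mathrm{rr}}$ they must therefore satisfy
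\[
n^2\tau/(n-1)\ge2n(1-\beta).
\]
The total time is at least $2\beta+(1-\beta)(2-2/n)\ge2-2/n$.
\end{proof}

For $n=64$, the theorem applies to all $R_b\ge0.0043$. This includes the values $1/64$ and $0.01$ used in \cite{GA}. The order $n^{-2}$ of the condition is necessary: every matrix has a decomposition with at most $n^2-2n+2$ terms \cite{MR}, so \bvn\ alone beats $2-2/n$ once $R_b<(1-2/n)/n^2$.

\section{The Integrated System and Routing Plans}\label{sec:int}
A small number of matchings cannot fit the demand exactly. They leave some links with too little capacity and others with too much. Our method rounds the capacities at random and uses the surplus for relaying. Traffic that is spread over many pairs sees only the \emph{expected} surplus. Traffic concentrated on a few pairs does not benefit from this averaging, so we treat it separately.

Fix $\eps\le1/2$ with $1/\eps$ an integer. A pair $(i,j)$ is \emph{heavy} if $x_{ij}>\eps^{-2}$, and \emph{light} otherwise. Let $x^h_{ij}$ equal $x_{ij}$ on heavy pairs and $0$ on light pairs. Define
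\begin{align*}
h_i&=\av{x^h_{ij}}_j, & s_i&=1-h_i,\\
h'_j&=\av{x^h_{ij}}_i, & s'_j&=1-h'_j .
\end{align*}
The $h_i$ and the $h'_j$ have the same mean $\bar h$, and we put $\bar s=1-\bar h$. The \emph{random rounding} of $a\ge0$ is the random variable in $\{\lfloor a\rfloor,\lfloor a\rfloor+1\}$ with mean $a$.

\begin{definition}[Routing plan]\label{def:plan}
A plan for $M$ with density bound $K$ specifies the following.
\begin{itemize}
\item A round-robin size $T\ge0$.
\item A share $\theta\in[0,1]$ and a slot size $q\in(0,1/\eps]$. We let $B_{ij}$ be the random rounding of $\theta x_{ij}/q$.
\item Extra capacities $G_{ij}\ge0$, whose row and column averages are at most some $g\le2$.
\item A relayed fraction $y\in[0,\min\{1,T/2\}]$ for heavy pairs.
\item Direct amounts $d_{ij}\in[0,x_{ij}]$, with $d_{ij}=(1-y)x_{ij}$ on heavy pairs.
\item Relay densities $p_{ikj}\in[0,K]$ for the paths $i\to k\to j$, with $\av{p_{ikj}}_k=1$.
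\end{itemize}
Let $Y_{ij}=x_{ij}-d_{ij}$ on light pairs and $Y_{ij}=0$ on heavy pairs. Define
\begin{align*}
t_{ij}&=T-y(h_i+h'_j),\\
\lambda_{ij}&=\av{Y_{ik}\,p_{ijk}}_k+\av{Y_{kj}\,p_{kij}}_k .
\end{align*}
For $i\ne j$, the plan must satisfy
\begin{align}
d_{ij}&\le\E\min\{x_{ij},\,t_{ij}+qB_{ij}\}\quad\text{if light},\tag{P1}\\
d_{ij}+\lambda_{ij}&\le t_{ij}+\theta x_{ij}+G_{ij}.\tag{P2}
\end{align}
Its \emph{cost} is $T+\theta+g+\rho\theta/q$.
\end{definition}

Here $t_{ij}\ge0$ is the round-robin capacity that remains after heavy traffic has been relayed. The quantity $\lambda_{ij}$ is the load of light first and second hops. Condition (P2) only constrains expected capacity, and the cost charges no reconfiguration delay for $G$. The next lemma justifies both features.

\begin{lemma}[Plans can be scheduled]\label{lem:plan}
For all $\rho,\eps,K,q$ there is an $n_0$ with the following property. If $n\ge n_0$ and $M\in\cM$ has a plan with these parameters, then \isys\ serves $M$ in time at most the cost of the plan plus $(11+2\rho)\eps$.
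\end{lemma}

\para{Proof overview}
We supply $G$ by random rounding to slots of size $1/\eps$, which takes only $O(\eps n)$ matchings. Each relayed flow is made proportional to the product of the surpluses on its two links, each divided by its mean. The load on a link is then its own normalized surplus times averages of independent variables, and these averages concentrate. Dividing time into $1/\eps$ rounds puts the hops in the correct order. The full proof is in Appendix~\ref{app:plan}.

To verify (P1), we need to know how large $q$ may be.

\begin{lemma}[Direct traffic under rounding]\label{lem:round}
Let $T>0$ and $0<z<1$. Put $\theta=1-z^2$ and $q=T(1+z)/(1-z)$, so that $\theta/q=(1-z)^2/T$. Let $x\ge0$, and let $B$ be the random rounding of $\theta x/q$. Then for every $\sigma\in[0,1]$,
\[
\E\min\{x,\,\sigma T+qB\}\ge\sigma\theta x .
\]
\end{lemma}
\begin{proof}
Since $\min\{x,\sigma T+qB\}\ge\sigma\min\{x,T+qB\}$, we may assume $\sigma=1$. Write $\theta x=q(a+p)$ with $a$ an integer and $0\le p<1$, and let $x_0=qp/\theta$. As $x\ge qa+x_0$, it suffices to prove
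\[
(1-p)\min\{x_0,T\}+p\min\{x_0,T+q\}\ge qp .
\]
If $x_0\le T$, the left side is $x_0\ge qp$. If $x_0\ge T+q$, it is $T+qp$. Otherwise, the left side minus the right side is
\[
T-(T+q)p+\frac{q}{\theta}p^2=T\Big(1-\frac{p}{1-z}\Big)^2\ge0 . \qedhere
\]
\end{proof}

\section{The System DCT for the $M(v,u)$ Family}\label{sec:family}
We now return to the family in \eqref{eq:GA}.

\begin{theorem}[System DCT for $M(v,u)$]\label{thm:family}
Fix $\rho>0$, let $R_b=\rho/n$, and let $\varphi$ be as in \eqref{eq:phi}. Then $\varphi(\rho)<\gamma(\rho)$, and
\[
\Delta(\isys,\cF)\le\varphi(\rho)+o(1).
\]
If $\rho\ge1$ or $1/\rho$ is an integer, then $\Delta(\isys,\cF)=\varphi(\rho)+o(1)$. In particular, the DCT tends to $3/2$ for $R_b=1/n$.
\end{theorem}

For $\rho\le1$, let $\alpha^*=1/(1+\rho)$. For $\rho\ge1$, let $\alpha^*\le1/2$ be the positive root of $\rho\alpha(1+2\alpha)=1$. In both cases $\varphi(\rho)=1+\rho\alpha^*$.

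To compare with $\gamma$, put $\xi=\rho\alpha^*<1$. It is enough to check that $\xi(1+\xi)<\rho$. For $\rho\le1$, the left side is $\rho(1+2\rho)/(1+\rho)^2<\rho$. For $\rho\ge1$, we have $\xi\ge1/2$ and $\rho=2\xi^2/(1-\xi)$, so the inequality reduces to $1-\xi^2<2\xi$, which holds.

\subsection{The Upper Bound}
It suffices to treat $u=0$. Given a schedule for $M(v)$, scale its slot lengths by $1-u$, and add a cycle of duration $u$ for the uniform part. The original slot lengths sum to at least $1$, so the completion time does not increase.

Let $\alpha=v/n$. If $\alpha\le\alpha^*$, decompose $M(v)$ into $v$ permutations. This takes time $1+\rho\alpha\le\varphi(\rho)$.

Now let $\alpha>\alpha^*$, and take $\eps^2\le\alpha^*$. The nonzero entries $x_{ij}=1/\alpha$ are then light. We use plans with $\theta=y=0$ and $q=1$, for which (P1) reads $d_{ij}\le\min\{x_{ij},T\}$.

\para{The case $\rho\ge1$}
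Let $T=2/(1+2\alpha)\le1/\alpha$ and $p_{ikj}=1$. Set $d_{ij}=G_{ij}=T$ on the support of $M(v)$, and set both to zero elsewhere. The rows and columns of $Y$ have average $1-\alpha T=T/2$. Hence $\lambda_{ij}=T$, and (P2) holds with equality. With $g=\alpha T$, the cost is
\[
(1+\alpha)T=1+\frac1{1+2\alpha}\le1+\frac1{1+2\alpha^*}=\varphi(\rho).
\]

\para{The case $\rho<1$}
If $\alpha\ge1/\varphi(\rho)$, a single cycle of size $1/\alpha$ sends everything directly within the required time. Otherwise, let $T=1$, and let $d_{ij}=1$ on the support and $0$ elsewhere. The rows and columns of $Y$ have average $1-\alpha$. We place all second hops on links with no demand:
\[
p_{ikj}=\frac{\mathbf 1[x_{kj}=0]}{1-\alpha},\qquad G_{ij}=\av{Y_{ik}\,p_{ijk}}_k .
\]
Every row and column of $M(v)$ has $(1-\alpha)n$ zeros, counting the diagonal. So the densities have average one, and they are at most $K=\varphi/(\varphi-1)$. The row averages of $G$ equal those of $Y$, and its $j$th column average is $\av{\mathbf 1[x_{jk}=0]}_k$. All of these equal $g=1-\alpha$.

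Finally, $\lambda_{ij}=G_{ij}+\mathbf 1[x_{ij}=0]$. Thus $d_{ij}+\lambda_{ij}=1+G_{ij}$, which is (P2). The cost is $2-\alpha\le2-\alpha^*=\varphi(\rho)$.

In both cases $K$ and $q$ do not depend on $v$. Applying Lemma~\ref{lem:plan} and letting $\eps\to0$ proves the upper bound.

\subsection{The Lower Bound}
Let $k=2$ if $\rho\ge1$, and let $k=1+1/\rho$ if $1/\rho$ is an integer. In either case,
\begin{equation}\label{eq:k}
\alpha^*\le1-\frac1k\qquad\text{and}\qquad\rho\alpha^*=\frac1{1+k\alpha^*}.
\end{equation}

\para{The matrix}
Put $n'=k\lfloor n/k\rfloor$ and $v=\lfloor\alpha^*n'\rfloor$. On the nodes $\mathbb Z_{n'}$, choose $v$ shifts that are not divisible by $k$, and join each node to its $v$ shifts. No arc of this $v$-regular digraph lies inside a residue class modulo $k$.

Insert the remaining nodes one at a time, each as its own class. To insert $w$, take $v$ arcs of a permutation contained in the current digraph, and replace each such arc $(i,j)$ by $(i,w)$ and $(w,j)$. Regularity is preserved. We obtain a matrix $M(v)$ with $\alpha=v/n=\alpha^*-o(1)$. There are $cn^2$ links inside classes, where $c=1/k-o(1)$, and none of them has demand.

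\para{The bound}
Take any complete schedule, with $\eta$ and $\kappa$ as in Observation~\ref{obs:acc}, and let $T$ be the total size of its cycles. The cycles place capacity $cT$ inside classes, while every bit must use a link between classes. Hence $cT\le\eta$.

Let $\nu=\max\{0,1-\kappa/\alpha\}$. At least $\nu\alpha n^2$ pairs of the support appear in no demand-aware slot. Each of them must relay at least $1/\alpha-T$. By Observation~\ref{obs:acc},
\[
\eta\ge\nu(1-\alpha T)\ge\nu(1-\alpha\eta/c).
\]
As $\nu\le1$, this gives $\eta\ge\nu/(1+\alpha/c)$. Also $\rho\kappa\ge(1-\nu)\rho\alpha$. Therefore
\[
\eta+\rho\kappa\ge\min\Big\{\frac1{1+\alpha/c},\ \rho\alpha\Big\}=\rho\alpha^*-o(1),
\]
by \eqref{eq:k}. This completes the proof of Theorem~\ref{thm:family}.\qed

\section{The System DCT for General Matrices}\label{sec:general}
We now drop every assumption on the structure of the demand.

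\begin{theorem}[System DCT for all doubly stochastic matrices]\label{thm:general}
Fix $\rho>0$, let $R_b=\rho/n$, and write $\Delta=\Delta(\isys,\cM)$.
\begin{enumerate}
\item[(a)] $\Delta\le\psi(\rho)+o(1)$, with $\psi$ as in \eqref{eq:psi}. Moreover, $\psi(\rho)<2$ for all $\rho$, and $\psi(1)<1.67$.
\item[(b)] If $\rho>16$, then $\varphi(\rho)-o(1)\le\Delta\le\chi(\rho)+o(1)$, where
\[
\chi(\rho)=2-\frac4\rho+\frac{\rho\,\big(1-\sqrt{1-4/\rho}\big)^2}{2-32/\rho}.
\]
Both $\varphi(\rho)$ and $\chi(\rho)$ are $2-2/\rho+O(\rho^{-2})$ as $\rho\to\infty$.
\item[(c)] If $\rho<1$, then
\[
1+\sqrt{\rho/24}-o(1)\le\Delta\le1+2\sqrt\rho+o(1).
\]
\end{enumerate}
\end{theorem}

We prove (a) here, and (b) and (c) in Appendix~\ref{app:general}.

\begin{proof}[Proof of (a)]
Fix $z\in(0,1)$. Let $T=z^2$ and $y=0$, and take $\theta=1-z^2$ and $q$ from Lemma~\ref{lem:round}. Choose $\eps\le1/q$. Heavy pairs are sent entirely directly. On light pairs, set $d_{ij}=\theta x_{ij}$, which satisfies (P1) by Lemma~\ref{lem:round}.

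With $p_{ikj}=1$, we have $\lambda_{ij}=z^2(s_i+s'_j)$. Define
\[
G_{ij}=z^2\big(s_is'_j+x^h_{ij}\big).
\]
For light and heavy pairs alike, $d_{ij}=\theta x_{ij}+z^2x^h_{ij}$. The right side of (P2) therefore exceeds the left side by $z^2(1-s_i)(1-s'_j)\ge0$.

The $i$th row of $G$ has average $z^2(s_i\bar s+h_i)\le z^2$, and the same bound holds for columns. With $g=z^2$, the cost is
\[
z^2+(1-z^2)+z^2+\rho(1-z)^2/z^2 .
\]
Apply Lemma~\ref{lem:plan} and let $\eps\to0$.

At $z=1$, this expression has value $2$ and derivative $2$, so $\psi(\rho)<2$. For $\rho=1$, the choice $z=0.7245$ gives a value below $1.6696$.
\end{proof}

Combining part (a) with Theorem~\ref{thm:comp} orders the four systems.

\begin{corollary}[Supremacy of \isys]
For every fixed $\rho>0$, with $R_b=\rho/n$ and $n$ sufficiently large,
\begin{align*}
\Delta(\isys,\cM)&<\Delta(\comp,\cM)\\
&=\Delta(\rr,\cM)<\Delta(\bvn,\cM).
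\end{align*}
\end{corollary}

\para{An illustrative example}
The table gives limiting values as $n\to\infty$. Rows marked $\le$ are upper bounds, and rows marked $=$ are exact up to rounding.
\begin{center}\footnotesize
\begin{tabular}{llcccc}
\hline
 & & $\rho=\frac12$ & $\rho=1$ & $\rho=2$ & $\rho=4$\\ \hline
\comp, $\cF$ \cite{GA} & $\le$ & 1.367 & 1.619 & 2 & 2\\
\isys, $\cF$ & $=$ & 1.333 & 1.5 & 1.618 & 1.732\\
\comp, $\cM$ & $=$ & 2 & 2 & 2 & 2\\
\isys, $\cM$ & $\le$ & 1.568 & 1.670 & 1.765 & 1.846\\ \hline
\end{tabular}
\end{center}
At $\rho=1$, the guaranteed throughput on $\cM$ rises from $1/2$ to more than $0.598$.

Part (b) shows that for slow switches the matrices $M(v)$ are the worst case to first order in $1/\rho$. Part (c) shows that for fast switches they are not. Since $\gamma(\rho)\le1+\rho$, formula \eqref{eq:GA} fails on $\cM$ for $\rho<1/24$ and large $n$, even for \isys.

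\section{Related Work}\label{sec:related}
\para{Composite systems}
The model, the system DCT, and the family $M(v,u)$ are due to Griner and Avin \cite{GA}. Cerberus \cite{cerberus} and D3 \cite{d3} also divide traffic between rotor and demand-aware components. Foerster, Ghobadi, and Schmid \cite{FGS} argued against confining each flow to one part of a hybrid network. Eclipse \cite{eclipse} considers indirect routing across successive demand-aware matchings. Our definition of \isys\ follows these two ideas.

\para{Demand-aware throughput}
Addanki, Avin, and Schmid \cite{AAS} bound the throughput of demand-aware networks for a restricted class of matrices. Vermilion \cite{vermilion} builds traffic-aware periodic schedules by matrix rounding.

The closest work in technique is that of Bentert, Avin, and Schmid \cite{BAS}. They prove that a demand-aware graph of degree $2n-1$ achieves throughput $5/8-\eps$ on every doubly stochastic matrix, for large $n$. Their graph is a complete graph together with a randomly rounded copy of the demand, and they relay over the capacity that direct traffic leaves unused. Our plans share this outline. Their model does not charge for reconfiguration, however. On our switch, their $n-1$ demand-aware matchings would add about $\rho$ to a transmission time of $8/5$. They route in proportion to the minimum of two bounded surpluses. We use the product rule of Lemma~\ref{lem:plan}, which exploits the whole expected surplus of a few long slots.

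\para{Switching with reconfiguration delay}
Quantizing the demand and edge-coloring the result is a standard way to limit the number of configurations \cite{TD,LH}. It already gives a completion time of $1+O(\sqrt\rho)$. The new part of Theorem~\ref{thm:general}(c) is the lower bound, which holds despite relaying and free round-robin cycles.

\section{Discussion}\label{sec:disc}
An exact split of the demand does not improve on round-robin in the worst case, unless $R_b=O(n^{-2})$. When $R_b=\rho/n$ and the network is large, interleaving and relaying do improve on it, for every fixed $\rho$.

Our bounds for \isys\ are asymptotic. We have not optimized the size $n_0$ in Lemma~\ref{lem:plan}, and we do not claim these bounds for $n=64$. We also leave open the exact DCT on $\cM$ at moderate delays. At $\rho=1$, it lies asymptotically between $3/2$ and $1.67$. For $\cF$, the remaining case is $\rho<1$ with $1/\rho$ not an integer.

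\appendices
\section{Proof of Lemma~\ref{lem:plan}}\label{app:plan}
Put $L=Q=1/\eps$ and $H=\eps^{-2}$. We use Hoeffding's inequality: a sum of $N$ independent variables in $[0,C]$ deviates from its mean by more than $a$ with probability at most $2\exp(-2a^2/(NC^2))$. Constants below depend only on $\rho,\eps,K,q$.

\subsection{Random Capacities}
The schedule has $L$ consecutive rounds, followed by a cleanup. Each round contains one cycle of size $(T+2\eps)/L$. In each of these cycles, we reserve $y(h_i+h'_j)/L$ on link $(i,j)$ for relayed heavy traffic.

Independently for each ordered pair $i\ne j$, draw $B_{ij}$ and the random rounding $A_{ij}$ of $G_{ij}/Q$. Create $B_{ij}$ arcs of size $q$ and $A_{ij}$ arcs of size $Q$ from $i$ to $j$. Assign each arc to an independent, uniformly random round. We pack the arcs into slots at the end of the proof.

Let $C^r_{ij}$ be the unreserved capacity of link $(i,j)$ in round $r$. Its sum over all rounds is
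\[
C_{ij}=t_{ij}+2\eps+qB_{ij}+QA_{ij}>0 .
\]
Since $q\le Q$, we have $|C_{ij}-\E C_{ij}|\le2Q$. By (P2), $\E C_{ij}\ge d_{ij}+\lambda_{ij}+2\eps$.

\subsection{Direct Traffic}
For a light pair, send
\[
D_{ij}=c_{ij}\min\{x_{ij},\,t_{ij}+qB_{ij}\}
\]
directly. The constant $c_{ij}\in[0,1]$ is chosen so that $\E D_{ij}=d_{ij}$, which (P1) permits. For a heavy pair, send $D_{ij}=\max\{0,d_{ij}-2Q\}$ directly. This is at least $d_{ij}-2\eps x_{ij}$, because $x_{ij}>H$.

In both cases $D_{ij}\le C_{ij}$. The surplus $S_{ij}=C_{ij}-D_{ij}$ satisfies
\begin{equation}\label{eq:S}
\E S_{ij}\ge\lambda_{ij}+2\eps,\qquad|S_{ij}-\E S_{ij}|\le2Q+H .
\end{equation}

Divide the direct traffic among the rounds in proportion to $C^r_{ij}$. The surplus in round $r$ is then $S^r_{ij}=S_{ij}C^r_{ij}/C_{ij}$. By the symmetry of the rounds, $\E S^r_{ij}=\E S_{ij}/L$. Define
\[
U^r_{ij}=S^r_{ij}/\E S^r_{ij}.
\]
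This variable has mean one. By \eqref{eq:S}, it lies between $0$ and the constant $L(1+(2Q+H)/(2\eps))$.

\subsection{Relayed Traffic}
\para{Light pairs}
Let $Z_{ij}=x_{ij}-D_{ij}$ on light pairs with $i\ne j$, and $Z_{ij}=0$ otherwise. Then $0\le Z_{ij}\le H$ and $\E Z_{ij}=Y_{ij}$. The variables $Z_{ij}$ and $U^r_{ij}$ depend only on the random choices made for the pair $(i,j)$.

For distinct $i,k,j$ and $1\le r<L$, send the amount
\[
\frac1{nL}\,Z_{ij}\,p_{ikj}\,U^r_{ik}\,U^{r+1}_{kj}
\]
over $(i,k)$ in round $r$ and over $(k,j)$ in round $r+1$. Each second hop thus comes after its first hop.

The resulting load on link $(i,k)$ in round $r$ equals $U^r_{ik}(\Sigma_1+\Sigma_2)/L$, where
\begin{align*}
\Sigma_1&=\frac1n\sum_{j\notin\{i,k\}}Z_{ij}\,p_{ikj}\,U^{r+1}_{kj},\\
\Sigma_2&=\frac1n\sum_{a\notin\{i,k\}}Z_{ak}\,p_{aik}\,U^{r-1}_{ai}.
\end{align*}
We take $\Sigma_1=0$ for $r=L$, and $\Sigma_2=0$ for $r=1$.

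Term $j$ of $\Sigma_1$ depends only on the two distinct pairs $(i,j)$ and $(k,j)$. Term $a$ of $\Sigma_2$ depends only on $(a,k)$ and $(a,i)$. Within each sum, the terms are therefore independent and bounded, and $\E\Sigma_1+\E\Sigma_2\le\lambda_{ik}$. Except with probability $e^{-\Omega(n)}$, we have
\[
\Sigma_1+\Sigma_2\le\lambda_{ik}+2\eps\le\E S_{ik}.
\]
The load is then at most $U^r_{ik}\,\E S_{ik}/L=S^r_{ik}$, so it fits in the surplus.

The total amount sent for the pair $(i,j)$ is $Z_{ij}$ times
\[
F_{ij}=\frac1n\sum_{k\notin\{i,j\}}p_{ikj}\,\frac1L\sum_{r<L}U^r_{ik}U^{r+1}_{kj}.
\]
Term $k$ depends only on $(i,k)$ and $(k,j)$, so these terms are also independent and bounded. Moreover, $\E F_{ij}\ge(1-2K/n)(1-\eps)$. Hence $F_{ij}\ge1-2\eps$, except with probability $e^{-\Omega(n)}$. If $F_{ij}>1$, divide the flows of this pair by $F_{ij}$, which only lowers the loads.

\para{Heavy pairs}
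For each heavy pair $(i,j)$, each $k\notin\{i,j\}$, and each $r<L$, send $yx_{ij}/(nL)$ through $k$ in rounds $r$ and $r+1$. The load on link $(i,k)$ in any round is at most $y(h_i+h'_k)/L$, which is the reserved amount. The pair delivers $(1-2/n)(1-\eps)\,yx_{ij}\ge(1-2\eps)\,yx_{ij}$ in this way, for large $n$.

\para{Cleanup}
At most $2\eps x_{ij}$ remains on a light pair, and at most $4\eps x_{ij}$ on a heavy pair. Observation~\ref{obs:vlb} serves the remainder in time at most $8\eps$.

\subsection{Packing Arcs into Slots}
Fix a round and one of the two types of arcs. Each in-degree and out-degree is a sum of $O(n)$ independent Bernoulli variables. Its mean is at most $\delta n$, where $\delta=\theta/(qL)$ for the first type and $\delta=g\eps/L$ for the second. It exceeds $\delta n+n^{2/3}$ with probability $e^{-\Omega(n^{1/3})}$.

We have listed $O(n^2L)$ bad events in total. For large $n$, some outcome avoids all of them, and we fix one.

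Regard the arcs of the chosen round and type as a bipartite multigraph from senders to receivers. By K\"onig's edge-coloring theorem, they can be partitioned into
\[
J=\Big\lceil\frac n{n-2}\big(\delta n+n^{2/3}\big)\Big\rceil
\]
matchings, some possibly empty. If two matchings differ in size by at least two, their union contains an alternating path with one more arc from the larger matching. Swapping along this path reduces the difference. We may therefore assume that all sizes differ by at most one. There are at most $(n-2)J$ arcs, so each matching has at most $n-2$ arcs.

Each matching thus leaves at least two senders and equally many receivers free. A free node is forbidden at most one partner, namely itself. By Hall's theorem, the matching extends to a derangement. We hold this derangement for one demand-aware slot of the corresponding size.

Over all rounds, this gives $\theta n/q+o(n)$ slots of size $q$ and $g\eps n+o(n)$ slots of size $Q$. Their lengths sum to $\theta+g+o(1)$, and their delays sum to $\rho\theta/q+\rho g\eps+o(1)$. The cycles take time at most $T+2\eps$, and the cleanup at most $8\eps$. Since $g\le2$, the lemma follows once the $o(1)$ terms total at most $\eps$.\qed

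\section{Proofs for Section~\ref{sec:general}}\label{app:general}
\subsection{Proof of Theorem~\ref{thm:general}(b)}
The lower bound follows from Theorem~\ref{thm:family}, since $\cF\subseteq\cM$. The two expansions follow from the Taylor series of the square root.

For the upper bound, we give each matrix a plan of cost at most $\chi(\rho)$, with $K=2$ and with one of two fixed values of $q$. Lemma~\ref{lem:plan} then applies for every sufficiently small $\eps$.

\para{The case $\bar s<1/3$}
Take $T=\theta=y=0$, $q=1$, and $p_{ikj}=1$. Let $d_{ij}=x^h_{ij}$ and $G_{ij}=s_i+s'_j+x^h_{ij}$. Both conditions hold with equality. All row and column averages of $G$ equal $1+\bar s$, so the cost is below $4/3<\chi(\rho)$.

\para{The case $\bar s\ge1/3$}
Set
\[
\theta=4/\rho<\tfrac14,\qquad y=1-4\theta,\qquad T=2y .
\]
Take $q$ from Lemma~\ref{lem:round} with $z=\sqrt{1-\theta}$. Note that $z^2-y=3\theta$ and $t_{ij}=y(s_i+s'_j)$. On light pairs, set
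\[
d_{ij}=\tfrac12(s_i+s'_j)\,\theta x_{ij}.
\]
Lemma~\ref{lem:round}, with $\sigma=(s_i+s'_j)/2$, gives (P1).

On light pairs, $Y_{ij}=z^2x_{ij}+\frac\theta2(h_i+h'_j)x_{ij}$. Let $l_i$ and $l'_j$ be the row and column averages of the second term, taken to be zero on heavy pairs. They lie in $[0,\theta]$, and their common mean is
\[
\bar l=\tfrac\theta2\big(\av{s_ih_i}_i+\av{s'_jh'_j}_j\big)\le\theta\bar h .
\]
The row and column averages of $Y$ are
\[
a_i=z^2s_i+l_i,\qquad a'_j=z^2s'_j+l'_j .
\]
Their common mean is $\bar a=z^2\bar s+\bar l\ge z^2/3$.

Nodes with a large value of $l_k$ or $l'_k$ will relay less. Let $w_k=\max\{l_k,l'_k\}$, with mean $\bar w\le2\bar l$, and define
\[
p_{ikj}=p_k=1+(\bar w-w_k)/\bar a .
\]
These densities have mean one, and $|p_k-1|\le3\theta/z^2<1$. Hence $p_k\le2$ and $z^2p_k\ge y$. It follows that
\[
\lambda_{ij}=a_ip_j+p_ia'_j\ge y(s_i+s'_j)=t_{ij}.
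\]
We may therefore set $G_{ij}=\lambda_{ij}-t_{ij}+3\theta x^h_{ij}\ge0$. Condition (P2) holds because $d_{ij}\le\theta x_{ij}$ on light pairs and $d_{ij}=4\theta x_{ij}$ on heavy pairs.

The $i$th row of $G$ has average
\begin{align*}
&a_i+p_i\bar a-y(s_i+\bar s)+3\theta h_i\\
&\quad=3\theta+3\theta\bar s+(l_i-w_i)+\bar l+\bar w\\
&\quad\le3\theta+3\theta\bar s+3\theta\bar h=6\theta .
\end{align*}
The same calculation applies to columns. With $g=6\theta$, the cost is
\[
2(1-4\theta)+\theta+6\theta+\frac{\rho(1-z)^2}{2(1-4\theta)}=\chi(\rho).
\]
This proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:general}(c)}
The upper bound follows from (a) with $z=\rho^{1/4}$.

For the lower bound, let $\mu_0=\sqrt{3\rho/8}<1$. Use the matrix $M^*(b,b)$ of Section~\ref{sec:comp}, with $b=\lceil(1+\mu_0)m/2\rceil$ and $f=2b-m$. For large $n$, we have $m/2<b\le m-1$. The two copies of $N$ contain $2b^2$ thin cells. Together these carry a fraction $\mu=2f/n=\mu_0+o(1)$ of the demand. Each has normalized demand
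\[
x=nf/b^2\le8\mu_0+o(1).
\]
Take any complete schedule, with $\eta$ and $\kappa$ as in Observation~\ref{obs:acc}. Call a link \emph{empty} if it has no demand. We bound the thin traffic that can be sent directly.

Suppose a demand-aware slot contains $j$ thin links of one copy of $N$. The $m-b$ senders in $I_1$ have demand only toward $J_2$, where only $b-j$ receivers remain available. At least $j-f$ of these senders therefore hold empty links.

Counting both copies, a slot with $j$ thin links has at least $j-2f$ empty links. If its size is $w$, it carries at most
\[
j\min\{w,x\}\le2fx+w\max\{0,j-2f\}
\]
of direct thin traffic. This is at most $2fx$ plus the slot's capacity on empty links.

A cycle gives all links the same capacity. There are at least $2m(m-1)\ge2b^2$ empty links, namely those inside $V_1$ and $V_2$. So the direct thin traffic in a cycle is at most its capacity on empty links.

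Sum these bounds over the schedule and divide by $n^2$. By Observation~\ref{obs:acc}, the direct thin traffic is at most $\kappa\mu x+2\eta$, and the relayed traffic is at most $\eta$. Thus $\mu\le\kappa\mu x+3\eta$. With $\nu=\min\{1,\kappa x\}$, we obtain
\begin{align*}
\eta+\rho\kappa&\ge(1-\nu)\frac\mu3+\nu\frac\rho x\\
&\ge\min\Big\{\frac{\mu_0}3,\frac\rho{8\mu_0}\Big\}-o(1)=\sqrt{\rho/24}-o(1).
\end{align*}
This proves (c).\qed

\end{document}
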